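# Spectrally approximating every graph with a small minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can a graph be contracted before its low spectrum is lost? We answer this question for every graph, up to logarithmic factors. For any $k$ and any fixed accuracy, a graph with $N$ vertices and polynomially bounded weights can be reduced to $k\,\mathrm{polylog}\,N$ edges by contracting, deleting and reweighting edges, while preserving its Laplacian eigenvalues and eigenspaces up to frequency $\Omega(\lambda_{k+1}/\log N)$. The contracted sets are connected, coarse vertices carry their natural masses, and eigenvectors are lifted by copying values. In particular, planar graphs stay planar. The factor $\log N$ in the frequency is optimal. The guarantee is a spectral similarity relation that holds for all vectors, and it implies that spectral clustering can be run on the minor without refinement.

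## 1 Introduction

To coarsen a graph is to merge connected groups of vertices and work with the smaller graph that remains. The operation underlies multilevel partitioning [10, 11], algebraic multigrid [14] and pooling in graph neural networks [9]. In all these uses, the coarse graph is meant to retain the smooth eigenvectors of the Laplacian and their eigenvalues.

For the removal of edges, the corresponding question has a universal answer: every graph has a spectral sparsifier with linearly many edges [1, 19]. No comparable theorem has been available for coarsening.

Loukas and Vandergheynst [16] gave spectral guarantees for contracting a random matching, which removes at most half of the vertices, and left larger reductions open. Loukas [15] treated any number of levels through sufficient conditions, noting that these do not determine how much reduction is possible at a given error. Bounds for drastic reductions are known under structural assumptions, for instance for manifolds of bounded geometry [4] and for graphs with very tightly connected clusters [12].

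A second line of work lets the coarse edges take new weights. Cai, Wang and Wang [5] learn these weights from data. Bravo-Hermsdorff and Gunderson [3] contract, delete and reweight edges at random so that the Laplacian pseudoinverse is preserved in expectation. The closest theorem to ours is due to Li and Schild [13]: the quadratic form of the pseudoinverse on any $k$-dimensional subspace is preserved by a reweighted minor with $O(k\log k/\epsilon^2)$ edges. Their guarantee does not control the coarse spectrum. It allows the minor to have new small eigenvalues, and it allows a contracted set to mix vertices on which the eigenvectors differ widely.

This paper proves that edge contraction with reweighting achieves nearly the best possible reduction on every graph. Let $\mathcal N(s)$ count the eigenvalues below $s$. A rank argument shows that accuracy $\epsilon$ up to frequency $\lambda$ requires $\mathcal N(\lambda/\epsilon)$ coarse vertices. We show that, for polynomially bounded weights,
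$$\mathcal N\big(C\lambda\log N/\epsilon^4\big)\cdot\epsilon^{-2}\,\mathrm{polylog}\,N$$
edges always suffice. Nothing is assumed about degrees, geometry or cluster structure.

The construction surrounds the contraction–deletion martingale of [3, 13] with two explicit changes of weights. The first makes a few vertices easy to reach from everywhere, which keeps the contractions local. The second removes the spurious small eigenvalues that the martingale can create.

**Paper organization.** Section 2 defines coarsening and our notion of similarity. Section 3 presents the algorithm, the main theorem and the lower bounds. Sections 4 and 5 derive the consequences for the spectrum and for clustering, and Section 6 discusses limitations. Proofs are given in the appendix.

## 2 Graph coarsening

Let $G=(\mathcal V,\mathcal E,w)$ be a connected graph with at least two vertices, edge weights in $[w_{\min},1]$, and combinatorial Laplacian $L$. Each vertex has a mass $\mu(i)\ge1$. We write
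$$D=\operatorname{diag}(\mu),\qquad N=\sum_i\mu(i),\qquad \langle x,y\rangle=x^\top Dy,\qquad \|x\|^2=\langle x,x\rangle .$$
The eigenvalues of $D^{-1}L$ are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenvectors $x_1,x_2,\dots$. The nonzero eigenvalues lie in $[w_{\min}/N^2,N]$.

The reader may take $\mu\equiv1$, so that $N$ is the number of vertices, as in [16]. Masses proportional to the degrees give the normalized Laplacian. Logarithms are natural, and products and quotients of vectors are entrywise.

### 2.1 What is a coarsening?

**Definition 1 (Coarsening).** A coarsening of $G$ is a partition of $\mathcal V$ into $n$ connected sets, together with a connected, positively weighted graph $G_c$ on these sets. Two sets may be adjacent in $G_c$ only if an edge of $G$ joins them.

Thus $G_c$ is a reweighted minor of $G$. Let $L_c$ be its Laplacian and $P\in\{0,1\}^{N'\times n}$, $N'=|\mathcal V|$, the indicator matrix of the partition. A coarse vector $y$ is lifted to $Py$, and a coarse vertex has the total mass of its members. The coarse eigenvalues $\tilde\lambda_1\le\dots\le\tilde\lambda_n$ and the lifted eigenvectors $\tilde x_i=Py_i$ are defined by
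$$L_c\,y_i=\tilde\lambda_i\,P^\top DP\,y_i,\qquad \langle\tilde x_i,\tilde x_j\rangle=\delta_{ij}.$$
Summing the weights between sets, that is, taking $L_c=P^\top LP$, gives the spectrum studied in [16].

**A toy example.** Summed weights cannot support a large reduction. Cut the unit path, with unit masses, into $n\ge2$ intervals. A lifted vector with mean zero and oscillation $1$ has energy at least $1/n$ and squared norm at most $N/4$. Since $\lambda_2\le\pi^2/N^2$, we get
$$\tilde\lambda_2/\lambda_2\ge 4N/(\pi^2n).$$
Any theorem with $n\ll N$ must therefore allow reweighting.

### 2.2 Spectral similarity up to a frequency

Laplacians of different rank cannot be spectrally similar. The restricted spectral similarity (RSS) of [16] deals with this by testing only a few eigenvectors. We instead test all vectors and cap the high frequencies. For $s>0$, let
$$E^s(x)=\min_{y\in\mathbb R^{\mathcal V}}\big\{y^\top Ly+s\|x-y\|^2\big\},\qquad 
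\tilde E^s(x)=\min_{y\in\mathbb R^n}\big\{y^\top L_cy+s\|x-Py\|^2\big\}.$$
These are the Moreau–Yosida regularizations of the two energies. Put $\psi_s(a)=sa/(s+a)$. The form $E^s$ has eigenvectors $x_i$ and eigenvalues $\psi_s(\lambda_i)$. The form $\tilde E^s$ has eigenvectors $\tilde x_i$ with eigenvalues $\psi_s(\tilde\lambda_i)$, and eigenvalue $s$ on their orthogonal complement.

**Definition 2.** A coarsening is *$\epsilon$-similar to $G$ up to frequency $\lambda$* if
$$(1-\epsilon)E^s(x)\le\tilde E^s(x)\le(1+\epsilon)E^s(x)\qquad\text{for all }x\in\mathbb R^{\mathcal V},\ 0<s\le\lambda. \tag{1}$$

## 3 A randomized contraction algorithm

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For every $G$, every $1\le k<|\mathcal V|$ and every $\epsilon\in(0,1/2]$, there is a coarsening with at most*
$$C\,k\log^2\!N\,\big(\epsilon^{-2}+\log^2(N/w_{\min})\big)$$
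*vertices and edges that is $\epsilon$-similar to $G$ up to frequency*
$$\lambda=c\,\epsilon^4\,\frac{\lambda_{k+1}}{\log N}.$$

The coarsening is found in expected polynomial time, in real arithmetic with eigendecomposition and matrix exponentiation as primitives.

**Reweightings.** We describe a minor by new weights $v:\mathcal E\to[0,\infty]$. Edges of weight $0$ are deleted, edges of weight $\infty$ are contracted, and the others are *live*. Functions on the contracted graph are identified with functions on $\mathcal V$ that are constant on the contracted sets. For such functions, let
$$E_v(x,y)=\sum_{e\text{ live}}v_e\,\nabla_ex\,\nabla_ey,\qquad E_v(x)=E_v(x,x),$$
where $\nabla_ex$ is the difference of $x$ across $e$. Let $L_v$ be the Laplacian of the contracted graph.

Given such a function $\varphi\ge1$, *stiffening by $\varphi$* produces the weights $v^\varphi_{ij}=v_{ij}\varphi(i)\varphi(j)$. Expanding edge by edge gives the classical ground-state identities
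$$E_{v^\varphi}(x)=E_v(\varphi x)-E_v(\varphi,\varphi x^2),\qquad L_{v^\varphi}(1/\varphi)=-L_v\varphi. \tag{2}$$
The first is a polynomial identity, so it also holds for $\varphi\ge0$.

**Terminals.** Fix a nonempty set $T\subseteq\mathcal V$. We only use reweightings that merge no two terminals and keep every vertex connected to $T$.

For $f\in\mathbb R^T$, let $f^v=\sum_{z\in T}f(z)h_z$ be its harmonic extension, and put $S_v(f)=E_v(f^v)$. Here $h_z(y)$ is the probability that the random walk from $y$ first meets $T$ at $z$. Let $\Gamma_y\ge0$ be the Green function with pole $y$. It vanishes on $T$, is symmetric in the sense that $\Gamma_y(y')=\Gamma_{y'}(y)$, and satisfies
$$E_v(\Gamma_y,F)=F(y)-\sum_{z\in T}h_z(y)F(z) \tag{3}$$
for every function $F$ on the contracted graph.

The function $t_v=\sum_y\mu(y)\Gamma_y$ is the expected time to hit $T$. The Green operator is nonnegative with row sums $t_v$, so its spectral radius is at most $\max t_v$. Hence
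$$\|F\|^2\le(\max t_v)\,E_v(F)\qquad\text{whenever }F|_T=0. \tag{4}$$

Throughout, set
$$q=\frac{\lambda_{k+1}}{3\log N},\qquad \tau=\frac{24}{\epsilon q},\qquad R=q\,(qI+D^{-1}L)^{-1}.$$

**Algorithm 1 (Stiffen, contract, stiffen).**

1. Draw a sparse vector $\nu\ge0$ by the rule in Appendix A.1. Set $T=\operatorname{supp}\nu$, and let $w'$ be $w$ stiffened by $1+R\nu$.
2. Set $v=w'$. While more than $m_0$ edges are live, choose a live edge $e$ by the rule in Appendix A.2. Let $p$ be $v_e$ times the effective resistance across $e$ when the terminals are wired together. Draw $\alpha=\pm1/\max(p,1-p)$ with a fair sign, and set
$$v_e\leftarrow v_e\,\frac{1+\alpha(1-p)}{1-\alpha p}.$$
3. Let $w''$ be $v$ stiffened by $1+\epsilon t_v/\tau$. Return the minor defined by $w''$.

Each iteration of stage 2 deletes or contracts $e$ with probability at least $1/2$. This update follows [3, 13]. Strengthening the edges near a few marked vertices, as in stage 1, has been used in semi-supervised learning [6, 17].

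### 3.1 Analysis of the algorithm

On a high-dimensional mesh or an expander, a random walk needs a long time to find any small set of vertices. Stage 1 removes this obstacle at a small cost in energy.

**Lemma 3.1.** *With probability at least $7/8$, stage 1 gives $|T|=O(k\log N)$, $w\le w'\le4N^4$ and $t_{w'}\le\tau$. On the same event, for every $y$ there is a $y'$ with*
$$E_{w'}(y')\le(1+\epsilon)E_w(y),\qquad \|y-y'\|^2\le\tau E_w(y).$$

From now on write $\bar f=f^{w'}$ and $S=S_{w'}$. Stage 2 must preserve $S$, and it must also keep random walks from moving far as measured by $\bar f$. We track the second requirement with the form $Z_v=Z^{(1)}_v/\tau+Z^{(2)}_v/\tau^2$, where
$$Z^{(1)}_v(f)=\sum_{y\in\mathcal V,\,z\in T}\mu(y)\,h_z(y)\big(f(z)-\bar f(y)\big)^2,$$
$$Z^{(2)}_v(f)=\sum_{y<y'}\mu(y)\mu(y')\,\Gamma_{y'}(y)\big(\bar f(y)-\bar f(y')\big)^2 .$$
Here $h_z$ and $\Gamma_{y'}$ refer to the current weights $v$, while $\bar f$ stays fixed.

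**Lemma 3.2.** *Suppose that stage 1 has succeeded. For a suitable*
$$m_0=O\big(|T|\log N\,(\epsilon^{-2}+\log^2(N/w_{\min}))\big),$$
*stage 2 ends, with probability at least $1/2$, with*
$$(1-\epsilon)S\le S_v\le(1+\epsilon)S,\qquad Z_v\le4S .$$

At this point some hitting times may have become very large, and the minor may have spurious small eigenvalues. Stage 3 removes them, and $Z_v$ bounds the cost of doing so.

**Lemma 3.3.** *Under the conclusions of Lemma 3.2, we have $t_{w''}\le\tau/\epsilon$. Moreover, every $f\in\mathbb R^T$ has an extension $f^*$, constant on the contracted sets, with*
$$E_{w''}(f^*)\le(1+5\epsilon)S(f),\qquad \|f^*-\bar f\|^2\le4\tau S(f).$$

Theorem 3.1 follows by combining the three lemmas (Appendix A.4).

### 3.2 Optimality

Let $n^*(\lambda,\epsilon)$ be the least number of vertices in a coarsening that satisfies (1), and recall that $\mathcal N(s)=\#\{i:\lambda_i<s\}$.

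**Theorem 3.2.** *For every graph, every $\lambda>0$ and every $\epsilon\in(0,1/2]$,*
$$\mathcal N(\lambda/\epsilon)\;\le\; n^*(\lambda,\epsilon)\;\le\; O\big(\epsilon^{-2}\log^4(N/w_{\min})\big)\cdot\mathcal N\!\Big(\frac{\lambda\log N}{c\,\epsilon^4}\Big).$$
*On the hypercube with unit weights and masses, $n^*(6,\epsilon)\ge N^{1/3}$, whereas $\mathcal N(s)=N^{o(1)}$ for $s=o(\log N)$.*

So the factor $\log N$ in the frequency cannot be replaced by $o(\log N)$, even if the size is allowed to grow to $kN^{o(1)}$.

## 4 The spectrum of the coarsened Laplacian

Relation (1) controls eigenvalues, eigenspaces and the energy of smooth signals. Write $X_K=(x_1,\dots,x_K)$ and $\tilde X_K=(\tilde x_1,\dots,\tilde x_K)$, and define the relative gap
$$\gamma_K=\frac{\lambda_{K+1}-\lambda_K}{\lambda_{K+1}+\lambda_K}.$$

**Theorem 4.1.** *Suppose that (1) holds with $\epsilon\le1/4$.*

*(a) If $\lambda_i\le\epsilon\lambda$, then $i\le n$ and $(1-2\epsilon)\lambda_i\le\tilde\lambda_i\le(1+4\epsilon)\lambda_i$.*

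*(b) If $2\le K<|\mathcal V|$, $\lambda_K\le\lambda$ and $\gamma_K>0$, then $K\le n$ and $\|\sin\Theta(X_K,\tilde X_K)\|_2\le4\epsilon/\gamma_K$.*

*(c) Let $x$ lie in the span of the eigenvectors with eigenvalue at most $\epsilon\lambda$, and put $x_c=(P^\top DP+L_c/\lambda)^{-1}P^\top Dx$. Then*
$$(1-7\epsilon)\,x^\top Lx\le x_c^\top L_cx_c\le(1+\epsilon)\,x^\top Lx,\qquad \|x-Px_c\|^2\le8\epsilon^2\|x\|^2 .$$

Part (c) is an RSS property on a whole subspace. Its downsampling averages over each set and then smooths once on the coarse graph. The freedom to choose downsampling separately from lifting was pointed out by Joly, Keriven and Roumy [8].

As an illustration, suppose that the weights are polynomially bounded and that $\lambda_k\gtrsim(k/K)^{2/d}\lambda_K$ for $k\ge K$, as on a $d$-dimensional grid. Theorems 3.1 and 4.1 then preserve the first $K$ eigenvalues to relative error $\epsilon$ with $K(\epsilon^{-1}\log N)^{O(d)}$ edges.

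## 5 Implications for spectral clustering

Take $\mu\equiv1$. For a partition $\mathcal S$ of $\mathcal V$ into $K$ clusters, let $\mathcal F(X,\mathcal S)$ be the $k$-means cost of the rows of $X$. Let $\mathcal S^*$ minimize $\mathcal F(X_K,\cdot)$, and let $\tilde{\mathcal S}^*$ minimize $\mathcal F(\tilde X_K,\cdot)$. Following [2, 16], we evaluate both partitions on the true eigenvectors.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1(b),*
$$\Big[\mathcal F(X_K,\tilde{\mathcal S}^*)^{1/2}-\mathcal F(X_K,\mathcal S^*)^{1/2}\Big]^2\le\frac{128\,K\epsilon^2}{\gamma_K^2}.$$

The corresponding bound in [16] assumes bounded degrees and keeps at least half of the vertices. Here there is no condition on the degrees, and the graph is reduced to the size given by Theorem 3.1.

## 6 Discussion

Up to logarithmic factors and powers of $\epsilon$, the eigenvalue counting function determines how far a graph can be contracted. Requiring connected sets, natural masses and a minor costs no more than this.

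The main limitation is speed. Algorithm 1 uses the eigenvectors of $G$ and processes one edge at a time, so it does not accelerate an eigensolver. A nearly linear time construction remains open. We also do not claim that the powers of $\epsilon$ or the logarithms in the size are optimal. Finally, the hypercube obstruction involves large $k$, so it leaves open whether minors can achieve $\log k$ in place of $\log N$.

## Appendix

We use the matrix Freedman inequality [20]. Let $Y_j$ be a martingale of symmetric $d\times d$ matrices with $Y_0=0$ and increments $\Delta Y_j$ of norm at most $\beta$. Let $W_j=\sum_{i\le j}\mathbf E[(\Delta Y_i)^2\mid\text{past}]$. Then
$$\Pr\big[\exists j:\ \lambda_{\max}(Y_j)\ge a,\ \|W_j\|\le\sigma^2\big]\le d\exp\Big(-\frac{a^2/2}{\sigma^2+\beta a/3}\Big). \tag{5}$$

### A.1 Proof of Lemma 3.1

Let $H=\exp(-D^{-1}L/q)$. Both $H$ and $R$ are nonnegative, self-adjoint for $\langle\cdot,\cdot\rangle$, and have row sums one. Restricting the integral $R=\int_0^\infty qe^{-qs}\exp(-sD^{-1}L)\,ds$ to $s\ge1/q$ gives
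$$R\ge e^{-1}RH\quad\text{entrywise}. \tag{6}$$

**The heat kernel has a small envelope.** Put $\omega(y)=\max_iH(i,y)$. Averaging over $i$ with weights $\mu(i)/N$ shows that $\omega(y)\ge1/N$. We claim that
$$\sum_y\omega(y)\le2k. \tag{7}$$

Let $U$ be the zero–one matrix whose row $y$ selects one maximizing index $i$. Then $\sum_y\omega(y)=\operatorname{tr}(UH)$. Let $H_k$ be the part of $H$ on the first $k$ eigenvectors. The operator norm of $H-H_k$ is at most $N^{-3}$. Since $\|x\|_\infty\le\|x\|\le\sqrt N\|x\|_\infty$, its $\ell_\infty$ operator norm is at most $N^{-5/2}$.

Thus $UH_k$ has rank at most $k$ and spectral radius at most $1+N^{-5/2}$. It follows that
$$\operatorname{tr}(UH)\le k(1+N^{-5/2})+N^{-3/2}\le2k .$$

**The cost of stiffening.** Let $c_{ij}=q\mu(i)R(i,j)$, which is symmetric in $i,j$. Then
$$\sum_{i<j}c_{ij}(x(i)-x(j))^2=q\langle x,(I-R)x\rangle\le E_w(x). \tag{8}$$
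For $\nu\ge0$, define
$$Q_\nu(x)=\sum_{i<j}c_{ij}\big(\nu(i)+\nu(j)+\nu(i)\nu(j)\big)(x(i)-x(j))^2 .$$
Put $u=R\nu$, $\varphi=1+u$ and $w'=w^\varphi$. Given $x$, put $\xi=R(\nu x)$, $g=x+\xi$ and $x'=g/\varphi$. We claim that
$$E_{w'}(x')+q\big\langle(1+\nu)\varphi,(x'-x)^2\big\rangle=E_w(x)+Q_\nu(x). \tag{9}$$

Indeed, $LR=qD(I-R)$ and (2) give
$$E_{w'}(x')=E_w(g)-q\langle\nu-u,\,g^2/\varphi\rangle,\qquad E_w(g)=E_w(x)+q\langle2x+\xi,\ \nu x-\xi\rangle .$$
Since $(2x+\xi)\xi=g^2-x^2$ and $u/\varphi=1-1/\varphi$,
$$\frac{E_{w'}(x')-E_w(x)}{q}=\langle\nu,\ 2x^2+x\xi-g^2/\varphi\rangle+\langle1,\ x^2-g^2/\varphi\rangle .$$
Substitute $g^2/\varphi=x^2+2x\xi-ux^2+\varphi(x'-x)^2$. The right side becomes
$$\big[\langle\nu+u,x^2\rangle-2\langle x,\xi\rangle\big]+\langle\nu,\ ux^2-x\xi\rangle-\big\langle(1+\nu)\varphi,(x'-x)^2\big\rangle .$$
The first two terms are the parts of $Q_\nu(x)/q$ that are linear and quadratic in $\nu$. This proves (9).

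**The sampling rule.** Regard quadratic forms as operators on $\mathcal U=\operatorname{span}(x_2,\dots,x_k)$ with the inner product $E_w$. Adding $a$ to $\nu(y)$ increases $Q_\nu$ by exactly $a\,b_y$, where
$$b_y(x)=\sum_ic_{yi}(1+\nu(i))(x(y)-x(i))^2 .$$
By (8), $\sum_yb_y\preceq2I+Q_\nu$.

Let $\rho=\epsilon/4$ and $r=\lceil250k\log N\rceil$. Start with $\nu=0$ and repeat the following $r$ times: draw $y$ with probability $\pi(y)$ proportional to $\omega(y)+\operatorname{tr}b_y$, and add $\rho/(r\pi(y))$ to $\nu(y)$. Stop and declare failure if $\|Q_\nu\|$ exceeds $1$.

Before stopping, $\sum_yb_y\preceq3I$. By (7), the normalizing constant of $\pi$ is then at most $5k$. With $\beta=5k\rho/r$, each step has the following properties:

- The increment of $Q_\nu$ is positive semidefinite, has norm at most $\beta$, and has conditional mean at most $(3\rho/r)I$.
- The increment of each $(H\nu)(i)$ lies in $[0,\beta]$ and has conditional mean $\rho/r$.

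Apply (5) to the stopped, centered processes. For $Q_\nu$ use $(a,\sigma^2)=(\rho,3\rho\beta)$, and for each $-(H\nu)(i)$ use $(a,\sigma^2)=(\rho/2,\rho\beta)$. Except with probability $2Ne^{-r/(50k)}\le1/8$, the process never stops early and ends with
$$Q_\nu\preceq\epsilon I,\qquad H\nu\ge\rho/2 .$$

**Conclusion.** We have $|T|\le r$. Also $\sum_y\nu(y)\le5k\rho N\le N^2$, so $1\le\varphi\le2N^2$ and $w\le w'\le4N^4$.

By (6), $u\ge\rho/6$ everywhere. Outside $T$, (2) therefore gives
$$L_{w'}(1/\varphi)=-L\varphi=q\mu u\ge\mu/\tau .$$
The maximum principle yields $t_{w'}\le\tau/\varphi\le\tau$.

Finally, write any $y$ as a constant, plus some $x\in\mathcal U$, plus a remainder in the span of the higher eigenvectors. The remainder has squared norm at most $E_w(y)/\lambda_{k+1}\le E_w(y)/(2q)$. Let $y'$ be the constant plus $x'$. By (9),
$$E_{w'}(y')\le(1+\epsilon)E_w(y),\qquad \|x'-x\|^2\le\frac{3}{2q}E_w(y).$$
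Hence $\|y-y'\|^2\le4E_w(y)/q\le\tau E_w(y)$. ∎

### A.2 Proof of Lemma 3.2

We first bound the total influence of all edges on a single entry of the Green function or of the harmonic measure. The estimate is in the spirit of the localization of electrical flows of Schild, Rao and Srivastava [18]. We need the bound to be proportional to the entry itself.

**Lemma A.1.** *Let $B\ge1$, and suppose that $\Gamma_y(y)\le B$ and $E_v(h_z)\le B$ for all $y$ and $z$. Let $\delta>0$ and $\ell=\log(1+B/\delta)$. If $a$ is any of the functions $\Gamma_{y'}$ or $h_z$, then*
$$\sum_{e\text{ live}}v_e\,|\nabla_ea|\,|\nabla_e\Gamma_y|\le\ell\,\big(a(y)+\delta B\big).$$

*Proof.* For functions $a,b\ge0$, let $a_e(s)$ and $b_e(s)$, $s\in[0,1]$, be their linear interpolations along $e$. Put
$$J(a,b)=\sum_ev_e(\nabla_eb)^2\int_0^1\frac{a_e(s)+\delta}{b_e(s)+\delta}\,ds .$$
By Cauchy–Schwarz,
$$\sum_ev_e|\nabla_ea||\nabla_eb|\le\sqrt{J(a,b)\,J(b,a)} .$$

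Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=\log(1+s/\delta)$. Along an edge, the derivative of $(a+\delta)\Phi'(b)\,b'-\Phi(b)\,a'$ is $(a+\delta)(b')^2/(b+\delta)$. Therefore
$$J(a,b)=E_v\big((a+\delta)\Phi'(b),\,b\big)-E_v\big(\Phi(b),\,a\big). \tag{10}$$

Take $b=\Gamma_y$ and $a$ as in the statement. By (3), the first energy in (10) equals $(a(y)+\delta)\Phi'(\Gamma_y(y))$. The second energy is $\Phi(\Gamma_y(y'))\ge0$ if $a=\Gamma_{y'}$, and zero if $a=h_z$. So
$$J(a,\Gamma_y)\le\ell\,(a(y)+\delta).$$
By symmetry of the Green function, this settles the case $a=\Gamma_{y'}$.

It remains to bound $J(\Gamma_y,h_z)$. On $T$, the function $(\Gamma_y+\delta)\Phi'(h_z)$ agrees with $\delta\Phi'(1)h_z$. Since $h_z$ is harmonic outside $T$, equations (10) and (3) give
$$J(\Gamma_y,h_z)=\delta\Phi'(1)E_v(h_z)+h_z(y)\Phi(1)-\Phi(h_z(y))\le\ell\,\big(\delta B+h_z(y)\big),$$
where we used $\Phi\ge0$ and $\Phi(1)\le\Phi'(1)\le\ell$. ∎

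**The initial value of $Z$.** In this paragraph $v=w'$ and $t=t_{w'}\le\tau$. Since $\bar f$ is harmonic outside $T$, we have $E_v(t\bar f,\bar f)=0$. Using (3) and expanding edge by edge,
$$Z^{(1)}_v(f)=2E_v(t\bar f,\bar f)-E_v(t,\bar f^2)=\sum_{e=ij}v_e\,(t(i)+t(j))(\nabla_e\bar f)^2\le2\tau S(f).$$

Next put $\zeta=\sum_y\mu(y)\bar f(y)\Gamma_y$. Then $Z^{(2)}_v(f)=\langle t,\bar f^2\rangle-\langle\bar f,\zeta\rangle$. By (3),
$$0\le E_v(\zeta-t\bar f)=\langle\bar f,\zeta\rangle-2\langle t,\bar f^2\rangle+E_v(t\bar f),$$
and also $\langle t,\bar f^2\rangle=E_v(t,t\bar f^2)$. Together with (2), these give
$$Z^{(2)}_v(f)\le E_v(t\bar f)-E_v(t,t\bar f^2)=\sum_{e=ij}v_e\,t(i)t(j)(\nabla_e\bar f)^2\le\tau^2S(f).$$
Thus $Z_{w'}\le3S$.

**One update.** An edge is contracted only if $p\ge1/2$, and an edge between terminals has $p=0$. So terminals never merge. An edge is deleted only if $p\le1/2$, and an edge whose removal cuts a vertex off from $T$ has $p=1$. So every vertex stays connected to $T$.

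By the Sherman–Morrison formula, extended by continuity to contraction, the update causes the changes
$$\Delta S_v(f)=\alpha\,v_e(\nabla_ef^v)^2,\qquad \Delta a(y)=-\alpha\,v_e\,\nabla_ea\,\nabla_e\Gamma_y\quad(a=\Gamma_{y'}\text{ or }h_z).$$
Here $\mathbf E\alpha=0$ and $|\alpha|\le2$. Consequently $S_v$, $Z_v$ and every $t_v(y)$ are martingales.

Let $I_e$ be the positive semidefinite form obtained from $Z_v$ by replacing each coefficient $a(y)$, that is, each $h_z(y)$ or $\Gamma_{y'}(y)$, with $v_e|\nabla_ea||\nabla_e\Gamma_y|$. Then $-2I_e\le\Delta Z_v\le2I_e$.

**The selection rule.** Regard forms as operators on $\mathbb R^T$ modulo constants, with the inner product $S$. Define the block-diagonal operators
$$Y=\frac{S_v-S}{\epsilon}\ \oplus\ (Z_v-Z_{w'}),\qquad A_e=\frac{v_e(\nabla_ef^v)^2}{\epsilon}\ \oplus\ I_e ,$$
which have dimension less than $2|T|$. Then $-2A_e\preceq\Delta Y\preceq2A_e$.

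When $m$ edges are live, choose $e$ uniformly among the $\lceil m/2\rceil$ live edges with the smallest $\operatorname{tr}A_e$. Stop and declare failure if $\|Y\|>1$ or $\max t_v>8N\tau$.

Before stopping, we have $\Gamma_y(y)\le t_v(y)\le8N\tau$. We also have $E_v(h_z)\le6N^5$, because $S_v\le\frac32S$ and $w'\le4N^4$. So Lemma A.1 applies with
$$B=8N(\tau+N^4),\qquad \delta=\frac{w_{\min}}{2BN^5},\qquad \ell=O\Big(\log\frac{N}{\epsilon\,w_{\min}}\Big).$$
Every squared difference appearing in $Z_v(f)$ is at most $(N/w_{\min})S(f)$, by Cauchy–Schwarz along a path. Since $\tau\ge1/N$,
$$\sum_eI_e\le\ell\Big(Z_v+\delta B\,\frac{2N^5}{w_{\min}}\,S\Big)\le5\ell S .$$
Hence $\sum_eA_e\preceq\kappa I$, where $\kappa=\max(2/\epsilon,5\ell)$.

**Concentration.** The chosen edge satisfies $\|A_e\|\le\operatorname{tr}A_e\le4\kappa|T|/m$, so $\|\Delta Y\|\le8\kappa|T|/m_0$.

If $-A\preceq X\preceq A$, then $X=A^{1/2}X'A^{1/2}$ for a symmetric $X'$ with $\|X'\|\le1$, and therefore $X^2\preceq\|A\|A$. It follows that
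$$\mathbf E[(\Delta Y)^2\mid\text{past}]\preceq4\cdot\frac{4\kappa|T|}{m}\cdot\frac2m\sum_eA_e\preceq\frac{32\kappa^2|T|}{m^2}\,I .$$
The process spends at most two steps in expectation at each value of $m$. So the sum of $m^{-2}$ over all steps has mean at most $2/m_0$. By Markov's inequality, the total variation $W$ in (5) has norm at most $512\kappa^2|T|/m_0$, except with probability $1/8$.

Take $m_0=\lceil7000\,\kappa^2|T|\log N\rceil$, which has the stated order. Applying (5) to $Y$ and $-Y$ shows that $\|Y\|$ ever exceeds $1$ with probability at most $1/8+4N^{-5}\le1/4$.

Each $t_v(y)$ is a nonnegative martingale that starts at a value of at most $\tau$. By the maximal inequality and a union bound, one of them exceeds $8N\tau$ with probability at most $1/8$.

With probability at least $5/8$, the process therefore ends with at most $m_0$ live edges and $\|Y\|\le1$. This is the assertion of the lemma. ∎

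### A.3 Proof of Lemma 3.3

Put $\theta=\tau/\epsilon$, $u=t_v/\theta$ and $\varphi=1+u$, so that $w''=v^\varphi$. The function $\theta(1-1/\varphi)$ vanishes on $T$. By (2), its $w''$-Laplacian equals $L_vt_v$. Hence
$$t_{w''}=\theta(1-1/\varphi)\le\theta .$$

Now define
$$\xi=\frac1\theta\sum_y\mu(y)\bar f(y)\Gamma_y,\qquad g=f^v+\xi,\qquad f^*=g/\varphi .$$
These functions are constant on the contracted sets, and $f^*=f$ on $T$. Harmonicity of $f^v$ and (3) give
$$E_v(g)=S_v(f)+\frac{\langle\bar f,\xi\rangle}{\theta},\qquad E_v(\varphi,g^2/\varphi)=\frac{\langle1,\ g^2/\varphi-(f^2)^v\rangle}{\theta}.$$
By (2), $E_{w''}(f^*)$ is the difference of these two quantities. Substituting $g^2/\varphi=2\bar fg-\varphi\bar f^2+\varphi(f^*-\bar f)^2$ yields
$$\theta\big(E_{w''}(f^*)-S_v(f)\big)+\langle\varphi,(f^*-\bar f)^2\rangle
=\langle1,(f^2)^v-2\bar ff^v+\bar f^2\rangle+\langle1,u\bar f^2-\bar f\xi\rangle .$$

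The right side equals $Z^{(1)}_v(f)+Z^{(2)}_v(f)/\theta$, which is at most $\tau Z_v(f)\le4\tau S(f)$. Both terms on the left are nonnegative, the first because $w''\ge v$. Bounding each of them by $4\tau S(f)$ proves the lemma. ∎

### A.4 Proof of Theorem 3.1

Define $E^s_v(x)=\min_y\{E_v(y)+s\|x-y\|^2\}$, where $y$ ranges over the functions on the contracted graph.

Say that $v_1$ *maps to $v_2$ with parameters $(a,\eta)$* if, for every function $y$ on the first contracted graph, there is a function $y'$ on the second with
$$E_{v_2}(y')\le(1+a)E_{v_1}(y),\qquad \|y-y'\|^2\le\eta E_{v_1}(y).$$
Applying this to the minimizer of $E^s_{v_1}(x)$ and using the triangle inequality gives
$$E^s_{v_2}(x)\le\big(\sqrt{1+a}+\sqrt{\eta s}\,\big)^2E^s_{v_1}(x). \tag{11}$$

Put $\theta=\tau/\epsilon$. We make four comparisons.

- By Lemma 3.1, $w$ maps to $w'$ with parameters $(\epsilon,\tau)$.
- Since $w\le w'$, $w'$ maps to $w$ with parameters $(0,0)$.
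- For $w'$ to $w''$, take $f=y|_T$ and $y'=f^*$. Both $S(f)$ and $E_{w'}(y-\bar f)$ are at most $E_{w'}(y)$. So (4) and Lemma 3.3 give parameters $(5\epsilon,10\tau)$.
- For $w''$ to $w'$, take $f=y|_T$ and $y'=\bar f$. Then $S(f)\le(1+2\epsilon)S_v(f)\le(1+2\epsilon)E_{w''}(y)$. It follows that $E_{w''}(y-f^*)\le16E_{w''}(y)$. So (4) and Lemma 3.3 give parameters $(2\epsilon,40\theta)$.

Every factor in (11) is $1+O(\epsilon)$ when
$$s\le\frac{\epsilon^2}{\theta}=\frac{\epsilon^4\lambda_{k+1}}{72\log N}.$$
Running the algorithm with $\epsilon$ divided by a large absolute constant therefore gives (1).

To obtain $G_c$ from $w''$, discard loops and add up parallel live edges. The contracted sets are connected by construction. The graph $G_c$ is connected, because every vertex is connected to $T$ and $S_v\ge(1-\epsilon)S$. It has at most $m_0$ edges, and hence at most $m_0+1$ vertices.

The success conditions of both random stages can be checked directly, and stage 2 takes at most $2|\mathcal E|$ iterations in expectation. Restarting after a failure gives the claimed running time. ∎

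### A.5 Proof of Theorem 3.2

Set $\tilde\lambda_i=\infty$ for $i>n$, with $\psi_s(\infty)=s$. By the Courant–Fischer theorem, (1) implies
$$(1-\epsilon)\psi_s(\lambda_i)\le\psi_s(\tilde\lambda_i)\le(1+\epsilon)\psi_s(\lambda_i). \tag{12}$$
If $n<|\mathcal V|$, taking $i=n+1$ and $s=\lambda$ gives $\lambda_{n+1}\ge\lambda/\epsilon$. This proves the lower bound.

For the upper bound, apply Theorem 3.1 with $k=\mathcal N(\lambda\log N/(c\epsilon^4))$. If this $k$ equals $|\mathcal V|$, use $G$ itself.

The hypercube $\{\pm1\}^d$ has eigenvalue $2j$ with multiplicity $\binom dj$, so $\mathcal N(s)=N^{o(1)}$ for $s=o(d)$. Consider a coarsening that satisfies (1) with $\lambda=6$, and let $\Pi$ average over its sets. For each coordinate function $x$,
$$6\|x-\Pi x\|^2\le\tilde E^6(x)\le\tfrac32\,x^\top Lx=3\|x\|^2 .$$
Hence $\|\Pi x\|^2\ge N/2$.

Let $m_A\in\mathbb R^d$ be the mean of a set $A$ of the partition. Subadditivity of entropy and Pinsker's inequality give $|m_A|^2\le2\log(N/|A|)$. Summing over coordinates and sets,
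$$\frac d2\le\sum_A\frac{|A|}{N}|m_A|^2\le2\log n .$$
Thus $n\ge e^{d/4}\ge N^{1/3}$. ∎

### A.6 Proof of Theorem 4.1

(a) By (12), $\psi_\lambda(\tilde\lambda_i)$ lies between $(1-2\epsilon)\lambda_i$ and $(1+\epsilon)\lambda_i\le\frac54\epsilon\lambda$. In particular, $\tilde\lambda_i$ is finite. Inverting $\psi_\lambda$ gives
$$(1-2\epsilon)\lambda_i\le\tilde\lambda_i\le\frac{1+\epsilon}{1-5\epsilon/4}\,\lambda_i\le(1+4\epsilon)\lambda_i .$$

(b) Take $s=\lambda_K$. By (12), $\psi_s(\tilde\lambda_K)<s$, so $K\le n$. The operators of the forms $E^s$ and $\tilde E^s$ differ by at most $\epsilon s$ in norm, and
$$\psi_s(\lambda_{K+1})-\psi_s(\lambda_K)=s\gamma_K/2 .$$
If $\epsilon>\gamma_K/4$, there is nothing to prove. Otherwise, by Weyl's inequality, the first $K$ eigenvalues of $\tilde E^s$ are separated by at least $s\gamma_K/4$ from the eigenvalues of $E^s$ of index greater than $K$. The Davis–Kahan theorem [7] bounds $\|\sin\Theta\|_2$ by the norm of the perturbation divided by this separation, which is at most $4\epsilon/\gamma_K$.

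(c) The vector $x_c$ attains the minimum in $\tilde E^\lambda(x)$. Put $a=x_c^\top L_cx_c$ and $b=\lambda\|x-Px_c\|^2$. Then
$$a+b=\tilde E^\lambda(x)\le(1+\epsilon)\,x^\top Lx,\qquad a+\tfrac b2\ge\tilde E^{\lambda/2}(x)\ge(1-3\epsilon)\,x^\top Lx .$$
These inequalities give both bounds on $a$. They also give $b\le8\epsilon\,x^\top Lx\le8\epsilon^2\lambda\|x\|^2$. ∎

### A.7 Proof of Corollary 5.1

We use the argument of [2, 16]. We have $\mathcal F(X,\mathcal S)^{1/2}=\|(I-\Pi_{\mathcal S})X\|_F$, where $\Pi_{\mathcal S}$ averages over the clusters. This quantity is $1$-Lipschitz in $X$ and invariant under right multiplication by an orthogonal matrix.

For a suitable orthogonal matrix $O$, Theorem 4.1(b) gives
$$\|X_K-\tilde X_KO\|_F^2\le2\|\sin\Theta(X_K,\tilde X_K)\|_F^2\le32K\epsilon^2/\gamma_K^2 .$$
Applying the Lipschitz bound once to $\tilde{\mathcal S}^*$ and once to $\mathcal S^*$ proves the claim. ∎
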